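# Twisted K-FAC: Estimating the Fisher Matrix from Few Gradients under a Poincaré Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

For a layer with $N$ neurons and $P\asymp N^2$ weights, the plug-in estimate of the Fisher matrix needs about $P$ gradients. K-FAC needs about $N$, but it treats activations and backpropagated signals as independent. We show that no assumption on their dependence is required.

Suppose that the activations follow a mixture of $r$ laws with bounded Poincaré constants and bounded second moments, and that the signal has a bounded second moment and a subexponential norm. Then the Fisher matrix is the sum of $r$ Kronecker products, its own spectral outliers, and the *partial transpose* of those outliers, up to a remainder of squared Frobenius norm $\tilde O(N)$.

This gives an equivariant spectral estimator. From $b$ decomposed gradients, with $N\le b\le P$, its squared Frobenius error per parameter is $\tilde O(rN/b)$. For square layers and $r$ at most the width, this rate is optimal up to logarithms. We also show that a few Kronecker or rank-one terms cannot replace the partial transpose, and that accuracy in operator norm requires $\Omega(P)$ gradients.

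## 1 Introduction

Natural gradient descent [2], pruning [3] and influence functions [4] all use the Fisher information matrix (FIM) or a close relative. This matrix has to be estimated from per-example gradients. A layer with $N$ neurons typically has $P\asymp N^2$ weights, so its FIM has order $N^4$ entries.

There are two classical estimates. The plug-in estimate averages outer products of gradients and needs about $P$ of them. K-FAC [5] uses the fact that each gradient is an outer product $ga^\top$ of a backpropagated signal and an activation, and treats the two factors as independent. It needs about $N$ gradients, but the signal is computed from the activation, so it is biased in general.

Gelberg et al. [1] proposed a third route, which is to learn curvature from the set of decomposed gradients. Their architecture, GradMetaNet, is universal away from an exceptional set, and in experiments it predicts the diagonal of the FIM better than the plug-in estimate. Universality does not say how much information such a set holds. How many decomposed gradients determine the whole FIM, and what should be computed from them?

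**Our approach.** We answer both questions in Frobenius norm, for activations that satisfy a Poincaré inequality within each of $r$ unobserved clusters. The signal only has to satisfy moment bounds. It may be a discontinuous or random function of the activation, and the weights need not be random. The answer rests on three observations.

1. **An extra symmetry.** Because each gradient has rank one, the FIM is invariant under partial transposition, which we call the *twist*.
2. **The outliers determine the bias.** Twisting one large eigencomponent can produce a matrix of full rank. For $r=1$, we prove that the outliers and their twists account for the entire bias of K-FAC, up to a small remainder. For general $r$ the same holds for cluster-wise K-FAC.
3. **Large outliers are visible early.** The outliers that matter can be found from far fewer than $P$ gradients. Twisting them recovers curvature in directions that the observed gradients do not span.

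Under these assumptions, and for $N\le b\le P$, the resulting estimator has squared error per parameter $\tilde O(rN/b)$. When the mean eigenvalue of the FIM is of order one, the plug-in error is at least of order $P/b$. For square layers and bounded $r$, the gain is therefore a factor of the width up to logarithms, and we prove that no estimator gains more. The upper bound extends to all blocks of the FIM of an MLP with bounded depth and bounded spectral norms.

## 2 Related Work

Martens and Grosse [5] express the error of K-FAC through higher-order cumulants of activations and signals. Refinements correct its eigenvalues [6] or use one Kronecker product per class [7]. Others fit sums of Kronecker products by the rearrangement of Van Loan and Pitsianis [8, 9]. Recent measurements find that K-FAC variants retain large errors [10].

The closest statistical result is by Tsiligkaridis and Hero [11], who obtain fast rates for covariance matrices that are *assumed* to be near a short Kronecker sum. We derive the structure of the FIM, and Theorem 6.5(c) shows that it need not be such a sum. Other analyses of the FIM use random weights [12, 13] or average over weight-space symmetries [14].

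Terms that couple entry $(i,j)$ of an update to entry $(j,i)$ are familiar from Isserlis' formula for Gaussian moments and from independent component analysis [15]. The partial transpose is a standard tool in quantum information [16].

Our proof iterates the matrix Poincaré inequality of Huang and Tropp [17], in the way that Haagerup and Pisier [18] iterate the noncommutative Khintchine inequality. Passing from such an inequality to a decomposition by duality is an idea from Lust-Piquard and Pisier [19]. The analysis of soft thresholding is standard [20]. To our knowledge, the resulting decomposition of the FIM and its sample complexity are new.

## 3 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The positive part of a symmetric matrix $X$ is $X_+$. The letters $C,c$ denote positive absolute constants. The notation $\tilde O$ hides factors polynomial in $\log N$ and in the constant $\alpha$ defined below.

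**Decomposed gradients.** Consider a linear layer with input $a\in\mathbb R^n$ and backpropagated signal $g\in\mathbb R^m$. Put $N=m+n$ and $P=mn$. We identify $\mathbb R^{m\times n}$ with $\mathbb R^P$, so the gradient $ga^\top$ is the vector $\nabla=g\otimes a$. We observe $b$ independent copies of $(a,g)$ and define

$$F=\mathbb E[\nabla\nabla^\top],\qquad F_b=\frac1b\sum_{i=1}^b\nabla_i\nabla_i^\top .$$

The labels may come from the model or from the data, and we call $F$ the FIM in both cases. K-FAC approximates $F$ by $G\otimes A$, where $G=\mathbb E[gg^\top]$ and $A=\mathbb E[aa^\top]$.

**Measuring error.** We measure an estimate $\hat F$ by $\|\hat F-F\|_F^2/P$. If $\operatorname{tr}F\ge cP$, then $\|F\|_F^2\ge c^2P$, so this quantity controls the relative error. The plug-in estimate satisfies

$$\mathbb E\|F_b-F\|_F^2=\frac{\mathbb E|\nabla|^4-\|F\|_F^2}{b}\ge\frac{\operatorname{tr}F\,(\operatorname{tr}F-\|F\|_{\rm op})}{b}.$$

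Its error per parameter is thus at least of order $P/b$ when $\operatorname{tr}F\asymp P$ and no eigenvalue carries half of the trace.

**Regular gradients.** A random vector $a$ has *Poincaré constant* at most $\alpha$ if $\operatorname{Var}\varphi(a)\le\alpha\,\mathbb E|D\varphi(a)|^2$ for all locally Lipschitz $\varphi$. Here $|D\varphi|$ is the local Lipschitz constant.

**Definition 3.1.** Let $\alpha\ge1$. The pair $(a,g)$ is *$(\alpha,r)$-regular* if there is a random label $z\in\{1,\dots,r\}$, which need not be observed, such that:

1. Given $z$, the vector $a$ has Poincaré constant at most $\alpha$, and $A_z:=\mathbb E[aa^\top\mid z]\preceq\alpha I$.
2. $G\preceq I$, and $\big\||g|\big\|_{L^p}\le p\sqrt{\alpha m}$ for all $p\ge2$.

Condition 2 concerns only the marginal law of $g$. After whitening, it asks that the norm of the signal be subexponential. Nothing is assumed about how $g$ depends on $a$ or $z$.

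Condition 1 holds with $r=1$ for isotropic Gaussian inputs ($\alpha=1$) and for all isotropic log-concave inputs ($\alpha=O(\log n)$, by [21]). A $B$-Lipschitz map multiplies Poincaré constants by at most $B^2$. This is how the condition reaches hidden layers in Corollary 6.4.

Throughout, $q$ is the least odd integer with $q\ge2\log(100\alpha N)$, and

$$\Lambda=200\,\alpha q^2=\tilde O(1).$$

## 4 A Symmetry of Decomposed Gradients

**The twist.** For a $P\times P$ matrix $X$, define

$$X^\sharp_{(i,k),(j,l)}=X_{(i,l),(j,k)},\qquad i,j\le m,\quad k,l\le n .$$

The twist is a self-adjoint isometry for the Frobenius inner product, and it maps symmetric matrices to symmetric matrices. We call $X$ *bisymmetric* if $X=X^\top=X^\sharp$. The entries of $F$ are $\mathbb E[g_ig_ja_ka_l]$, so $F$ is bisymmetric.

For $M\in\mathbb R^{m\times n}$, let $[M]$ denote the rank-one operator $\Delta\mapsto\langle M,\Delta\rangle M$. Its twist is

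$$[M]^\sharp\Delta=M\Delta^\top M. \tag{1}$$

For example, when $m=n$ the operator $[I]$ has one nonzero eigenvalue, equal to $n$. Its twist is transposition, which has $P$ eigenvalues $\pm1$.

**The Gaussian case.** If $(a,g)$ is centered and jointly Gaussian, Isserlis' formula gives

$$F=G\otimes A+[M]+[M]^\sharp,\qquad M=\mathbb E[ga^\top].$$

This formula fails in general. Multiplying $g$ by an independent random sign leaves $F$ unchanged and makes $\mathbb E[ga^\top]$ vanish. We will see that its shape survives for every regular pair, provided the matrices $M$ are read from the spectrum of $F$.

## 5 Twisted K-FAC

The estimator takes the decomposed gradients, an integer $r$ and a threshold $\tau$.

**(I) Kronecker part.** Let $\hat K$ be a sum of $r$ Kronecker products nearest to $F_b$ in Frobenius norm. As in [8], it is obtained by truncating the singular value decomposition of the rearranged matrix $\frac1b\sum_i\operatorname{vec}(g_ig_i^\top)\operatorname{vec}(a_ia_i^\top)^\top$. Its factors are symmetric.

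**(II) Outliers.** Let $\hat S=(F_b-\tau I)_+$. To compute it, form the $b\times b$ matrix with entries $\langle g_i,g_j\rangle\langle a_i,a_j\rangle/b$. Let $\lambda_1,\dots,\lambda_k$ be its eigenvalues above $\tau$, with orthonormal eigenvectors $v_1,\dots,v_k$. Then

$$\hat S=\sum_{j=1}^k[\hat M_j],\qquad \hat M_j=\sqrt{\frac{\lambda_j-\tau}{b\lambda_j}}\;\sum_{i=1}^b (v_j)_i\,g_ia_i^\top .$$

**(III) Twist.** Output

$$\hat F=\hat K+\hat S+\hat S^\sharp .$$

The estimator ignores the order of the batch and is equivariant to neuron permutations, up to ties in step (I). It thus follows the design principles of [1].

**Cost.** No $P\times P$ matrix is formed. Steps (I) and (II) use $b\times b$ Gram matrices and, for $b\ge N$, take $O(b^3+(r+k)bN^2)$ arithmetic operations. By (1), a product with $\hat F$ takes $O((r+k)N^3)$. Theorem 6.2 gives $k\le b/n$. For square layers, bounded $r$ and $b=\tilde O(N)$, both costs are $\tilde O(N^3)$, as for K-FAC.

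## 6 Theoretical Analysis

All proofs are in Appendix A.

**The structure of the FIM.** Let $G_z=\mathbb E[gg^\top\mid z]$ and $K=\mathbb E[G_z\otimes A_z]$. This is a sum of $r$ Kronecker products, and it is K-FAC when $r=1$.

**Theorem 6.1.** *Let $(a,g)$ be $(\alpha,r)$-regular. There are finitely many matrices $M_j$ and signs $\varepsilon_j$ such that $S=\sum_j\varepsilon_j[M_j]$ satisfies*

$$F=K+S+S^\sharp+E,\qquad \sum_jM_jM_j^\top\preceq\Lambda I,\qquad \|E\|_F\le\Lambda\sqrt m .$$

*Moreover:*

*(a) The eigenvalues of $F$ above $5\Lambda$ sum to at most $3\Lambda m$.*

*(b) The outlier part $O=(F-2\Lambda I)_+$ satisfies $\|F-K-O-O^\sharp\|_F\le7\Lambda\sqrt m$.*

The error in (b) is $\tilde O(1/n)$ per parameter. In particular, only $\tilde O(m/\varepsilon^2)$ of the $P$ eigenvalues of the error matrix can exceed $\varepsilon$ in absolute value.

**Sample complexity.** The decomposition can be learned from few gradients.

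**Theorem 6.2.** *Let $(a,g)$ be $(\alpha,r)$-regular and $N\le b\le P$. Set $\tau=C_0\Lambda^3P/b$, where $C_0$ is a large absolute constant. With probability at least $0.9$, the matrix $\hat S$ has rank at most $b/n$ and*

$$\frac1P\|\hat F-F\|_F^2\le C\Lambda^5\,\frac{rN}{b}.$$

**Natural gradients.** The guarantee passes to the damped inverse, which is the matrix used for pruning scores and influence functions.

**Corollary 6.3.** *On the event of Theorem 6.2, let $0<\lambda\le1$ and $\Xi=(\hat F_++\lambda I)^{-1}-(F+\lambda I)^{-1}$. Then $\|\Xi\|_F^2/P\le\tilde O(rN/(\lambda^4b))$. If also $\operatorname{tr}F\ge P/\alpha$ and $n\ge6\alpha\Lambda$, then a fresh per-example gradient $\nabla$ satisfies*

$$\mathbb E_\nabla|\Xi\nabla|^2\le\tilde O\!\left(\frac{rN}{\lambda^4b}\right)\mathbb E_\nabla\big|(F+\lambda I)^{-1}\nabla\big|^2 .$$

**Whole networks.** In an MLP, let $a_l$ be the input of layer $l$, with a constant $1$ appended for the bias, and let $g_l$ be its signal. Write $A^{(l)}$ and $G^{(l)}$ for their second-moment matrices. The *whitened coordinates* are $(I+A^{(l)})^{-1/2}a_l$ and $(G^{(l)})^{-1/2}g_l$, with the last inverse taken on the range.

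**Corollary 6.4.** *Consider an MLP with $L$ layers, $N$ neurons, a 1-Lipschitz activation function and weight matrices of operator norm at most $B$. Suppose that:*

- *its input law is a mixture whose components have Poincaré constant at most $\alpha$ and weight at least $1/\alpha$;*
- *the norm of each whitened signal is at most $p\sqrt{\alpha N}$ in $L^p$, for all $p\ge2$.*

*There is a factor $\Lambda'$, polynomial in $\alpha$, $L$, $(1+B)^L$ and $\log N$, with the following property. For $\Lambda'N\le b\le N^2$, the full FIM, including its cross-layer blocks, can be estimated from $b$ decomposed gradients. With probability at least $0.8$, the squared Frobenius error in whitened coordinates is at most $\Lambda'N^3/b$.*

For bounded depth and comparable widths, this is again $\tilde O(N/b)$ per parameter. The corollary allows ReLU activations and trained weights. The loss and the labels enter only through the moment bound on the signals.

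**Optimality.** The rate, the choice of norm and the twist are all necessary.

**Theorem 6.5.** *Let $m=n$ be larger than an absolute constant.*

*(a) For every $1\le r\le n$, every $b\ge1$ and every estimator, there is a $(2,r)$-regular law under which, with probability at least $1/2$,*

$$\frac1P\|\hat F-F\|_F^2\ge c\min\{1,rN/b\}.$$

*(b) For $b\le cP$ and every estimator, there is a $(1,1)$-regular law under which $\|\hat F-F\|_{\rm op}\ge1/6$ with probability at least $1/2$.*

*(c) The pair $a\sim\mathcal N(0,I)$, $g=\operatorname{sign}(a)$ is $(1,1)$-regular. Its FIM satisfies $\|X-F\|_F^2\ge P/9$ whenever $X$ is a sum of at most $n/2-1$ terms, each a Kronecker product or a rank-one matrix.*

All these laws come from actual gradients. Any law of $(a,g)$ is realized by a linear layer $W$ under the squared loss, with label $Wa-g$. In (c), $g$ is also the pre-activation gradient of the network $x\mapsto\sum_i|(Wx)_i|$ at $W=I$.

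For $r=n$, the construction in (a) has subgaussian activations and needs $\Omega(P)$ gradients. Light tails therefore cannot replace the Poincaré condition.

## 7 Conclusion and Limitations

**Conclusion.** For regular gradients, the FIM is determined up to a small remainder by a Kronecker part and its own outliers, whatever the dependence between activations and signals. For square layers and bounded $r$, a batch of nearly $\sqrt P$ decomposed gradients is necessary and sufficient for a small constant error per parameter. This gives learned gradient processors an explicit equivariant baseline that is minimax optimal up to logarithms.

**Limitations and future work.** The guarantee averages over directions, and Theorem 6.5(b) shows that it cannot hold in every direction. The bounds deteriorate with the Lipschitz constant of the layers that produce the activations. The estimator needs upper bounds on $\alpha$ and $r$. We have not optimized the logarithmic factors, treated weight sharing across tokens, or run experiments.

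## A Theory

We first prove the main results. They use Lemmas A.3–A.5, which are proved in Appendix A.5 and depend on nothing else in the paper.

We need one more norm:

$$\|X\|_\otimes=\sup\{\langle X,B\otimes B'\rangle:\|B\|_F=\|B'\|_F=1\}.$$

It is the operator norm of the $m^2\times n^2$ rearrangement of $X$ used in step (I). In particular, $\|X\|_\otimes\le\|X\|_F$ and $\|X^\sharp\|_\otimes=\|X\|_\otimes$.

### A.1 The Structure of the FIM

The main step is the following inequality.

**Proposition A.1.** *Let $(a,g)$ be $(\alpha,r)$-regular. If $R$ is bisymmetric and $-D_0\otimes I\preceq R\preceq D_0\otimes I$, then*

$$\langle R,F-K\rangle\le\Lambda\big(\operatorname{tr}D_0+\sqrt m\,\|R\|_F\big).$$

**Proof of Theorem 6.1.** Define the partial trace by $(\operatorname{Tr}_aX)_{ij}=\sum_kX_{(i,k),(j,k)}$. It satisfies $\langle X,D\otimes I\rangle=\langle\operatorname{Tr}_aX,D\rangle$ and $\operatorname{Tr}_a[M]=MM^\top$. Let

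$$\mathcal S=\{S_1-S_2:\ S_1,S_2\succeq0,\ \operatorname{Tr}_a(S_1+S_2)=I\}.$$

For symmetric $R$, semidefinite programming duality gives

$$\min\{\operatorname{tr}D_0:\ -D_0\otimes I\preceq R\preceq D_0\otimes I\}=\max_{S'\in\mathcal S}\langle R,S'\rangle .$$

There is no duality gap, since both programs are strictly feasible. Now consider the compact convex set of bisymmetric matrices

$$\mathcal C=\Big\{\tfrac\Lambda2(S'+S'^\sharp)+E:\ S'\in\mathcal S,\ E\text{ bisymmetric},\ \|E\|_F\le\Lambda\sqrt m\Big\}.$$

Its support function at a bisymmetric $R$ equals $\Lambda\max_{S'\in\mathcal S}\langle R,S'\rangle+\Lambda\sqrt m\|R\|_F$. By Proposition A.1, no such $R$ separates the bisymmetric matrix $F-K$ from $\mathcal C$. Hence $F-K\in\mathcal C$. Put $S=\frac\Lambda2(S_1-S_2)$. The spectral decompositions of $\frac\Lambda2S_1$ and $\frac\Lambda2S_2$ supply the matrices $M_j$, and $\sum_jM_jM_j^\top=\frac\Lambda2I$.

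We record four consequences:

$$\|K\|_{\rm op}\le\Lambda,\qquad\|S\|_*\le\Lambda m,\qquad\|S^\sharp\|_{\rm op}\le\Lambda,\qquad\|S\|_\otimes\le\Lambda\sqrt m. \tag{2}$$

The first holds because $0\preceq K\preceq G\otimes\alpha I$. The second holds because $\sum_j\|M_j\|_F^2\le\Lambda m$. For the third, (1) gives

$$|\langle\Delta,S^\sharp\Delta\rangle|\le\sum_j\big|\operatorname{tr}\big((\Delta^\top M_j)^2\big)\big|\le\sum_j\|\Delta^\top M_j\|_F^2\le\Lambda\|\Delta\|_F^2 .$$

For the fourth, let $\|B\|_F=\|B'\|_F=1$. By Cauchy–Schwarz,

$$\langle S,B\otimes B'\rangle\le\sum_j\|B^\top M_j\|_F\|M_j\|_F\le\sqrt\Lambda\,\sqrt{\Lambda m}.$$

To prove (a), let $\Pi$ be the spectral projection of $F$ for the eigenvalues above $5\Lambda$, and let $k$ be its rank. By (2),

$$\operatorname{tr}(\Pi F)\le\Lambda m+2\Lambda k+\Lambda\sqrt{km}\le\tfrac32\Lambda m+\tfrac52\Lambda k .$$

Since $5\Lambda k\le\operatorname{tr}(\Pi F)$, this gives $\operatorname{tr}(\Pi F)\le3\Lambda m$.

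To prove (b), apply Lemma A.5 with $Z=K+S^\sharp$ and $\tau=2\Lambda$. It gives $\|O-S\|_F\le3\Lambda\sqrt m$. Therefore $\|F-K-O-O^\sharp\|_F\le2\|O-S\|_F+\|E\|_F\le7\Lambda\sqrt m$. ∎

**Proof of Proposition A.1.** We bound a quadratic form in $g$ by the operator norm of a matrix that depends only on $a$ and $z$. The dependence between $g$ and $a$ then plays no role.

Assume $R\ne0$, and note that $D_0\succeq0$. Let $R_{kl}$ be the $m\times m$ block with entries $R_{(i,k),(j,l)}$. Bisymmetry gives $R_{kl}=R_{lk}=R_{kl}^\top$. With $X(a)=\sum_{k,l}a_ka_lR_{kl}$, we have

$$\langle R,F-K\rangle=\mathbb E\big[g^\top\big(X-\mathbb E[X\mid z]\big)g\big]. \tag{3}$$

*Step 1: rescaling.* Put

$$V=\sum_{k,l}R_{kl}^2,\qquad t=\frac{\|R\|_F}{\sqrt m},\qquad D=D_0+tI+\frac Vt .$$

Since $\operatorname{tr}V=\|R\|_F^2$, we have $\operatorname{tr}D=\operatorname{tr}D_0+2\sqrt m\|R\|_F$. Let $R'$ have blocks $R'_{kl}=D^{-1/2}R_{kl}D^{-1/2}$, and let $X'=D^{-1/2}XD^{-1/2}$. The three inequalities $D\succeq D_0$, $D\succeq tI$ and $D\succeq V/t$ give

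$$\|R'\|_{\rm op}\le1,\qquad\sum_{k,l}(R'_{kl})^2\preceq t^{-1}D^{-1/2}VD^{-1/2}\preceq I. \tag{4}$$

*Step 2: the derivative of $X'$.* Condition on $z$, and put $\beta=3q\sqrt\alpha$. For $s=q$ and matrices of size at most $P+m\le e^q$, the constant in Lemma A.3 is at most $\beta$.

Define the $P\times m$ matrices $Y_l=R'(I\otimes e_l)$ and $Y=\sum_la_lY_l$. By (4),

$$\sum_lY_lY_l^\top=(R')^2\preceq I,\qquad\sum_lY_l^\top Y_l=\sum_{k,l}(R'_{kl})^2\preceq I .$$

Also $\|\mathbb E[Y\mid z]\|_{\rm op}\le|\mathbb E[a\mid z]|\le\sqrt\alpha$. Applying Lemma A.3 to the symmetric matrix $\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ yields

$$\big\|\|Y\|_{\rm op}\big\|_{L^{2q}}\le\sqrt\alpha+\beta\le2\beta .$$

*Step 3: the matrix $X'$.* We have $\partial_kX'=2\sum_la_lR'_{kl}$, so $\sum_k(\partial_kX')^2=4Y^\top Y$. A second application of Lemma A.3 shows that

$$\zeta:=\|X'-\mathbb E[X'\mid z]\|_{\rm op}\quad\text{satisfies}\quad\|\zeta\|_{L^{2q}}\le4\beta^2 .$$

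This holds given each value of $z$, and hence unconditionally.

*Step 4: conclusion.* The right side of (3) is at most $\mathbb E[(g^\top Dg)\zeta]$. Both $\mathbb E[g^\top Dg]$ and $\|D\|_{\rm op}$ are at most $\operatorname{tr}D$. Lemma A.4(b) therefore gives

$$\langle R,F-K\rangle\le4e\beta^2\operatorname{tr}D\le\tfrac\Lambda2\big(\operatorname{tr}D_0+2\sqrt m\|R\|_F\big).\qquad∎$$

### A.2 Sample Complexity

Keep the projection $\Pi$ from the proof of Theorem 6.1(a). Split the sampling error $H=F_b-F$ as $H_1+H_2$, where $H_1=(I-\Pi)H(I-\Pi)$.

**Proposition A.2.** *For an $(\alpha,r)$-regular pair and $N\le b\le P$, the following hold together with probability at least $0.9$:*

$$\|H_1\|_{\rm op}\le C\Lambda^3\frac Pb,\qquad\|H_2\|_F^2\le C\Lambda^3\frac{mP}b,\qquad\|H\|_\otimes^2\le C\Lambda^5\frac{NP}b .$$

**Proof of Theorem 6.2.** Work on this event, and write

$$F_b=S+Z+E',\qquad Z=K+S^\sharp+H_1,\qquad E'=E+H_2 .$$

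By (2) and $b\le P$, a large enough $C_0$ ensures $\|Z\|_{\rm op}\le\tau/2$ and $\|E'\|_F^2\le m\tau$. Lemma A.5 then gives

$$\|\hat S-S\|_F^2\le C\Lambda m\tau\le C\Lambda^4mP/b .$$

Next, the optimality of $\hat K$ gives $\|\hat K-K\|_F^2\le2\langle F_b-K,\hat K-K\rangle$. The rearrangement of $\hat K-K$ has rank at most $2r$. So the right side is at most $2\sqrt{2r}\,\|F_b-K\|_\otimes\|\hat K-K\|_F$. Since $F_b-K=S+S^\sharp+E+H$, we obtain

$$\|\hat K-K\|_F^2\le8r\big(3\Lambda\sqrt m+\|H\|_\otimes\big)^2\le C\Lambda^5rNP/b .$$

The error bound follows from $\|\hat F-F\|_F\le\|\hat K-K\|_F+2\|\hat S-S\|_F+\|E\|_F$.

Finally, let $k=\operatorname{rank}\hat S$. Taking the trace of $F_b$ over the range of $\hat S$ gives

$$k\tau\le\Lambda m+\frac{k\tau}2+\sqrt{km\tau}\le\Lambda m+\frac{3k\tau}4+m .$$

Thus $k\le8\Lambda m/\tau\le b/n$. ∎

**Proof of Proposition A.2.** We use the following theorem of Tropp [22]. For independent centered $d_1\times d_2$ random matrices $Z_i$,

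$$\mathbb E\Big\|\sum_iZ_i\Big\|_{\rm op}^2\le Cv\log(d_1+d_2)+C\log^2(d_1+d_2)\,\mathbb E\max_i\|Z_i\|_{\rm op}^2, \tag{5}$$

where $v$ is the larger of $\|\sum_i\mathbb EZ_iZ_i^\top\|_{\rm op}$ and $\|\sum_i\mathbb EZ_i^\top Z_i\|_{\rm op}$.

In both applications below, $Z_i=(T_i-\mathbb ET_i)/b$ with $\|T_i\|_{\rm op}\le|\nabla_i|^2$, and $\log^2(d_1+d_2)\le\Lambda$. Since $b\le e^q$, Lemma A.4(a) gives

$$\mathbb E\max_i\|Z_i\|_{\rm op}^2\le4b^{1/q-2}\,\big\||\nabla|^2\big\|_{L^{2q}}^2\le C\Lambda^4P^2/b^2 .$$

*The term $H_1$.* For a unit vector $u$ in the range of $I-\Pi$, we have $\mathbb E\langle u,\nabla\rangle^2\le5\Lambda$. Lemma A.4 gives $\mathbb E[\langle u,\nabla\rangle^2|\nabla|^2]\le C\Lambda^3P$, so $v\le C\Lambda^3P/b$. As $P/b\ge1$, (5) yields $\mathbb E\|H_1\|_{\rm op}^2\le C\Lambda^5P^2/b^2$.

*The term $H_2$.* We have $\|H_2\|_F^2\le2\|\Pi H\|_F^2$, and Theorem 6.1(a) gives $\mathbb E|\Pi\nabla|^2\le3\Lambda m$. By independence and Lemma A.4,

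$$\mathbb E\|\Pi H\|_F^2\le\frac1b\,\mathbb E\big[|\Pi\nabla|^2|\nabla|^2\big]\le C\Lambda^3\frac{mP}b .$$

*The rearranged error.* Take $T_i=\operatorname{vec}(g_ig_i^\top)\operatorname{vec}(a_ia_i^\top)^\top$. For matrices $B,B'$ of unit Frobenius norm, $\mathbb E|Bg|^2\le1$ and $\mathbb E|B'a|^2\le\alpha$. Lemma A.4 gives

$$\mathbb E\big[(g^\top Bg)^2|a|^4\big]\le\mathbb E\big[|Bg|^2|g|^2|a|^4\big]\le C\Lambda^3mn^2,$$

$$\mathbb E\big[(a^\top B'a)^2|g|^4\big]\le\mathbb E\big[|B'a|^2|a|^2|g|^4\big]\le C\Lambda^4m^2n .$$

Hence $v\le C\Lambda^4NP/b$. As $P/b\le N$, (5) yields $\mathbb E\|H\|_\otimes^2\le C\Lambda^5NP/b$.

Markov's inequality and a union bound complete the proof. ∎

### A.3 Natural Gradients and Whole Networks

**Proof of Corollary 6.3.** Let $X,Y$ be symmetric, with orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$. For a Lipschitz function $\varphi$,

$$\|\varphi(X)-\varphi(Y)\|_F^2=\sum_{i,j}\big(\varphi(x_i)-\varphi(y_j)\big)^2\langle u_i,v_j\rangle^2\le\operatorname{Lip}(\varphi)^2\|X-Y\|_F^2 .$$

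Taking $\varphi(t)=1/(t_++\lambda)$ gives $\|\Xi\|_F\le\lambda^{-2}\|\hat F-F\|_F$, which is the first claim.

We also have $\|\Xi\|_{\rm op}\le1/\lambda$. Splitting $F$ along $\Pi$ gives

$$\mathbb E_\nabla|\Xi\nabla|^2=\operatorname{tr}(\Xi^2F)\le5\Lambda\|\Xi\|_F^2+\frac{3\Lambda m}{\lambda^2}\le\tilde O\!\left(\frac{rNP}{\lambda^4b}\right).$$

On the other hand,

$$\mathbb E_\nabla\big|(F+\lambda I)^{-1}\nabla\big|^2\ge\frac{\operatorname{tr}F-3\Lambda m}{(6\Lambda)^2}\ge\frac P{72\alpha\Lambda^2}.$$

Dividing the two bounds proves the second claim. ∎

**Proof of Corollary 6.4.** First suppose that the whitening matrices are known. Stack the whitened activations into a vector $a$. Stack the whitened signals, divided by $\sqrt{2L}$, into a vector $g$. Pad both with zeros to length $2N$.

The matrices $(I+A^{(l)})^{-1/2}$ are contractions. So $a$ is a Lipschitz function of the input, with constant at most $\sqrt L(1+B)^L$. Given the mixture component, its Poincaré constant is thus at most $\alpha L(1+B)^{2L}$.

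Each block of $a$ has second moment at most $I$. Hence $\mathbb E[aa^\top]\preceq LI$, and the lower bound on the mixture weights gives $A_z\preceq\alpha LI$. Likewise $\mathbb E[gg^\top]\preceq I/2$, and the moment bound on $|g|$ follows from the hypothesis. The pair is therefore $(\alpha',r)$-regular, with $\alpha'=C\alpha L(1+B)^{2L}$ and $r=\lfloor\alpha\rfloor$.

The whitened FIM of the network is $2L$ times a principal submatrix of $\mathbb E[gg^\top\otimes aa^\top]$. Theorem 6.2 now gives the claimed error.

If the whitening matrices are unknown, estimate $A^{(l)}$ and $G^{(l)}$ from half of the batch. Apply (5) and Lemma A.4 to the sample second moments of the whitened vectors. For $b\ge\Lambda'N$, with probability at least $0.9$, they all have operator-norm error at most $1/2$. The estimates of $I+A^{(l)}$ and $G^{(l)}$ are then within a factor of two of the truth in the semidefinite order.

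Whiten the other half of the batch with these estimates. The activation maps are still contractions, and second moments grow by at most a factor of two, so regularity persists. Converting between the two coordinate systems changes Frobenius norms by at most a constant factor. ∎

### A.4 Optimality

We use Fano's inequality in the following form. Suppose that $J$ laws each have relative entropy at most $h$ with respect to one reference law. Suppose also that their FIMs are pairwise at distance at least $2\rho$ in some norm. Then, for every estimator based on $b$ samples, one of the laws makes the error at least $\rho$ with probability at least $1-(bh+\log2)/\log J$.

**Proof of Theorem 6.5(a).** Let $s=\lfloor n/r\rfloor$, and divide $\{1,\dots,rs\}$ into $r$ blocks of size $s$. Draw $i$ uniformly from this set and let $z(i)$ be its block. Set

$$g=\sqrt{rs}\,e_i,\qquad a\mid i\sim\mathcal N(0,I+\delta B_{z(i)}).$$

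Here $B_1,\dots,B_r$ are symmetric, with zero diagonal and $\pm1$ entries elsewhere. They are described by $T=rn(n-1)/2$ signs.

At least half of all such matrices have operator norm at most $C\sqrt n$ [23]. So at least $2^{T-r}$ tuples $(B_1,\dots,B_r)$ satisfy this bound throughout. A Hamming ball of radius $T/4$ contains at most $2^Te^{-T/8}$ tuples. Choosing greedily, we obtain $J\ge e^{T/16}$ tuples that satisfy the norm bound and pairwise differ in at least $T/4$ signs.

Take $\delta^2=c\min\{1/n,r/b\}$ with $c$ small. Then $\|\delta B_z\|_{\rm op}\le1/2$, so each law is $(2,r)$-regular. Its relative entropy with respect to the law with $\delta=0$ is at most $\delta^2n^2/2$. Hence $(bh+\log2)/\log J\le1/2$.

The FIM is $\sum_{i\le rs}e_ie_i^\top\otimes(I+\delta B_{z(i)})$. Two different tuples therefore give

$$\|F-F'\|_F^2\ge2s\delta^2T\ge n^3\delta^2/4\ge cP\min\{1,rN/b\}.$$

Fano's inequality completes the proof. ∎

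**Proof of Theorem 6.5(b).** For an orthogonal matrix $U$, let

$$a\sim\mathcal N(0,I),\qquad w=Ua/|a|,\qquad g\mid a\sim\mathcal N\big(0,\tfrac12(I+ww^\top)\big).$$

This law is $(1,1)$-regular. Its relative entropy with respect to $\mathcal N(0,I)\times\mathcal N(0,I/2)$ is $(1-\log2)/2<1$. The fourth moments of the uniform law on the sphere give

$$F_U=\frac I2+\frac{I+[U]+[U]^\sharp}{2(n+2)}.$$

By (1), $\|[U]^\sharp\|_{\rm op}=1$. If $|\langle U,U'\rangle|\le n/2$, then $\|[U]-[U']\|_{\rm op}\ge\sqrt3\,n/2$. For large $n$, it follows that $\|F_U-F_{U'}\|_{\rm op}\ge1/3$.

Let $U$ be uniform on $SO(n)$ and fix $U'$. The function $\langle U,U'\rangle$ has mean zero and is $\sqrt n$-Lipschitz in $U$. Concentration on $SO(n)$ [23] gives $\Pr(|\langle U,U'\rangle|>n/2)\le2e^{-cn^2}$. A greedy choice thus produces $J\ge e^{c'n^2}$ matrices whose pairwise inner products are at most $n/2$ in absolute value. Apply Fano's inequality with $h=1$ and $\rho=1/6$. ∎

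**Proof of Theorem 6.5(c).** Regularity holds because $A=G=I$ and $|g|^2=n$.

For $i=j$, we have $\mathbb E[g_ig_ja_ka_l]=\delta_{kl}$. For $i\ne j$, this expectation is $2/\pi$ if $\{k,l\}=\{i,j\}$ and zero otherwise. With $Q=\sum_i[e_ie_i^\top]$, this says

$$F+\tfrac4\pi Q=I\otimes I+\tfrac2\pi\big([I]+[I]^\sharp\big),\qquad\|Q\|_F=\sqrt n .$$

For unit vectors $u,v\in\mathbb R^n$, put $R=(u\otimes v)(v\otimes u)^\top$. Then $\langle[I]^\sharp,R\rangle=1$. For any $B,B'\in\mathbb R^{n\times n}$,

$$\langle B\otimes B',R\rangle=\big\langle\operatorname{vec}(B)\operatorname{vec}(B')^\top,R\big\rangle=(u^\top Bv)(v^\top B'u).$$

Each term of $X$ has one of these two forms. Draw $u$ uniformly from the sphere. Then draw $v$ uniformly from the unit vectors that satisfy $u^\top v=0$ and, for each term of $X$, $u^\top Bv=0$. By construction,

$$\big\langle F+\tfrac4\pi Q-X,\ \mathbb ER\big\rangle=\tfrac2\pi .$$

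Given $u$, the vector $v$ is uniform on the sphere of a subspace of dimension at least $n/2$. For an independent copy $(u',v')$, this gives

$$\|\mathbb ER\|_F^2=\mathbb E\big[\langle u,u'\rangle^2\langle v,v'\rangle^2\big]\le2/n^2 .$$

By Cauchy–Schwarz, $\|F-X\|_F\ge\frac{\sqrt2}\pi n-\frac4\pi\sqrt n$. This is at least $n/3$ for large $n$. ∎

### A.5 Supporting Lemmas

The first lemma is a case of the inequality of Huang and Tropp [17]. We include its short proof.

**Lemma A.3.** *Let $a$ have Poincaré constant at most $\alpha$. Let $X(a)$ be a symmetric $d\times d$ matrix with polynomial entries, and put $\Gamma=\sum_k(\partial_kX)^2$. For every odd positive integer $s$,*

$$\big\|\|X-\mathbb EX\|_{\rm op}\big\|_{L^{2s}}\le s\sqrt{2\alpha}\,d^{1/(2s)}\,\big\|\|\Gamma\|_{\rm op}^{1/2}\big\|_{L^{2s}} .$$

*Proof.* A Poincaré inequality implies that all moments of $a$ are finite. Let $a'$ be an independent copy of $a$. By tensorization, $(a,a')$ has Poincaré constant at most $\alpha$. Put $Y=X(a)-X(a')$. Since $s$ is odd, $\mathbb EY^s=0$.

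Work in an eigenbasis of $Y$, with eigenvalues $y_i$. A partial derivative of $Y^s$ is obtained from the same derivative of $Y$ by multiplying entry $(i,j)$ by

$$s\int_0^1\big(ty_i+(1-t)y_j\big)^{s-1}\,dt .$$

By convexity, the square of this factor is at most $s^2(y_i^{2s-2}+y_j^{2s-2})/2$. Summing the Poincaré inequality over the entries of $Y^s$, and then using Hölder's inequality, gives

$$\mathbb E\operatorname{tr}Y^{2s}\le\alpha s^2\,\mathbb E\operatorname{tr}\big[Y^{2s-2}(\Gamma(a)+\Gamma(a'))\big]\le2\alpha s^2\big(\mathbb E\operatorname{tr}Y^{2s}\big)^{1-1/s}\big(\mathbb E\operatorname{tr}\Gamma^s\big)^{1/s}.$$

Hence $\mathbb E\operatorname{tr}Y^{2s}\le(2\alpha s^2)^s\,d\,\mathbb E\|\Gamma\|_{\rm op}^s$. By Jensen's inequality, $\mathbb E\|X-\mathbb EX\|_{\rm op}^{2s}\le\mathbb E\operatorname{tr}Y^{2s}$. ∎

**Lemma A.4.** *Let $(a,g)$ be $(\alpha,r)$-regular.*

*(a) For integers $0\le i,j\le4$, we have $\big\||g|^i|a|^j\big\|_{L^{2q}}\le C(\Lambda m)^{i/2}(\Lambda n)^{j/2}$.*

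*(b) Let $w$ be one of $g$, $a$, $\nabla$. Let $D\succeq0$ and $y\ge\max\{\mathbb E[w^\top Dw],\|D\|_{\rm op}\}$. For every random variable $\zeta\ge0$,*

$$\mathbb E[(w^\top Dw)\zeta]\le e\,y\,\|\zeta\|_{L^{2q}} .$$

*Proof.* Given $p\ge2$, choose an odd $s$ with $p/2\le s\le p/2+2$. Apply Lemma A.3 to the scalar $a_k$, conditionally on $z$, and use $|\mathbb E[a_k\mid z]|\le\sqrt\alpha$. This gives $\|a_k\|_{L^p}\le3p\sqrt\alpha$. By Minkowski's inequality, $\big\||a|\big\|_{L^p}\le3p\sqrt{\alpha n}$. Part (a) follows from this bound, the moment bound on $g$, and Cauchy–Schwarz.

The same bounds give $\big\||w|^2\big\|_{L^2}\le10^4\alpha^2N^2\le e^q$. So $\xi=w^\top Dw$ satisfies $\|\xi\|_{L^1}\le y$ and $\|\xi\|_{L^2}\le e^qy$. Hölder's inequality now gives

$$\mathbb E[\xi\zeta]\le\|\xi\|_{L^1}^{1-1/q}\,\|\xi\|_{L^2}^{1/q}\,\|\zeta\|_{L^{2q}}\le e\,y\,\|\zeta\|_{L^{2q}}.\qquad∎$$

**Lemma A.5.** *Let $S,Z,E$ be symmetric, with $S+Z+E\succeq0$ and $\|Z\|_{\rm op}\le\tau$. Then*

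$$\|(S+Z+E-\tau I)_+-S\|_F\le\sqrt{2\tau\|S\|_*}+\|E\|_F .$$

*Proof.* For symmetric $X$, let $\eta(X)$ be $X$ minus its Frobenius projection onto the operator-norm ball of radius $\tau$. This projection clips the eigenvalues to $[-\tau,\tau]$. So $\eta$ is 1-Lipschitz in Frobenius norm, and $\eta(X)=(X-\tau I)_+$ for $X\succeq0$.

The matrix $S'=\eta(S+Z)$ is the point of least Frobenius norm in the convex set $\{X:\|S+Z-X\|_{\rm op}\le\tau\}$. This set contains $S$, so $\langle S',S-S'\rangle\ge0$ and $\|S-S'\|_{\rm op}\le2\tau$. Therefore

$$\|S-S'\|_F^2\le\langle S,S-S'\rangle\le2\tau\|S\|_* .$$

Finally, $\|\eta(S+Z+E)-S'\|_F\le\|E\|_F$. ∎
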